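\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\diam}{diam}
\newcommand{\eps}{\varepsilon}

\title{Exact Values and Bounds for Identifying Code Sets\\ of Goldberg and Fullerene Soccer Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the Earth is divided into regions, and that a satellite detects events in its own region and in the adjacent ones. A deployment that detects and locates every single event is an \emph{Identifying Code Set} (ICS). For the $32$ patches of a soccer ball, Latour, Sen, Basu, Zhou and Meel showed with a computer that a minimum ICS has ten elements. We extend their theorem to arbitrarily fine divisions. The soccer ball is the case $T=3$ of the Goldberg polyhedra, which have $n=10T+2$ patches. For even $T$, we prove that the minimum is exactly $(n+6)/4$. For even $T\ge12$ the optimal deployment is unique, except that there are exactly seven when $T=16$. For odd $T\ge3$, the minimum is $n/4+\Theta(\sqrt n)$ and is at least $n/4+2$, which is ten for the soccer ball. For an arbitrary fullerene with $n$ patches we prove the lower bound $(n+2)/4$, and characterize the infinitely many fullerenes that attain it. No proof uses a computer.
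\end{abstract}

\section{Introduction}

A flood or an earthquake is felt beyond the region in which it occurs. A satellite that watches one region therefore also learns something about the adjacent regions, and an event can be located from the set of satellites that report it. How many satellites does this take?

Latour, Sen, Basu, Zhou and Meel~\cite{LSB} answered this question when the regions are the $12$ pentagons and $20$ hexagons of a soccer ball. They call the adjacency graph of these regions the \emph{Soccer Ball Graph} (SBG). Their main theorem says that a \emph{Minimum Identifying Code Set} (MICS) of the SBG has ten nodes, and they show that there are exactly $26$ such sets. Their argument by hand gives the lower bound nine. The step to ten, and the exact count, rest on machine-checked pseudo-Boolean refutations for this one graph.

Locating events more precisely requires more regions. We keep the pentagons and hexagons, three at each corner, and allow any number $n$ of them. Such a division is a \emph{fullerene}. Those with the rotational symmetry of the soccer ball are the \emph{Goldberg polyhedra}, for which $n=10T+2$ and $T=a^2+ab+b^2$. We find that, for $T\ge3$, the answer depends on the parity of $T$.
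\begin{itemize}
\item If $T$ is even, a MICS has exactly $(n+6)/4$ nodes. For even $T\ge12$ we also find all MICSes.
\item If $T$ is odd, a MICS has $n/4+\Theta(\sqrt n)$ nodes, and never fewer than $n/4+2$. For $T=3$ this is the lower bound of~\cite{LSB}, now proved by hand.
\end{itemize}
For general fullerenes we prove the sharp lower bound $(n+2)/4$ and describe its equality cases. We also give the exact answer for every fullerene that arises from a refinement construction.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:problem} defines the graphs and states the results. Section~\ref{sec:upper} constructs ICSes. Section~\ref{sec:lower} proves the lower bounds that come from counting, and Section~\ref{sec:parity} proves the bound of order $\sqrt n$. Section~\ref{sec:count} counts optimal solutions, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

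\subsection{Identifying Codes}

Identifying codes are due to Karpovsky, Chakrabarty and Levitin~\cite{KCL}. Their counting bound gives $n/4$ for graphs of maximum degree six, and they showed that density $1/4$ is attained in the infinite triangular grid. Our constructions start from that periodic code. Sampaio~\cite{Sam} gives recent results on other infinite grids. Rall and Slater~\cite{RS} proved the lower bound $(n+10)/7$ for locating-dominating sets in planar graphs. Lemma~\ref{lem:planar} below combines a planarity count of this kind with the degree count of~\cite{KCL}. Our other lower bounds use Slater's notion of the \emph{share} of a codeword~\cite{Sla}.

The closest earlier work is~\cite{LSB}. For the larger graphs considered here, we know of no earlier exact value, and of no lower bound beyond what the general counting arguments give.

\subsection{Fullerenes and Triangulations}

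King and Pelsmajer~\cite{KP} construct dominating sets in a triangulation by cutting it along a tree through the nodes of degree less than six, and copying a pattern from the triangular grid. Lemma~\ref{lem:cut} adapts their idea to identifying codes. Defects along paths between pentagons also govern the independence number of a fullerene~\cite{Gra}, where they lead to a correction of order at most $\sqrt n$~\cite{FKS}. The icosahedral family goes back to Goldberg~\cite{Gol} and, in the dual form used here, to Caspar and Klug~\cite{CK}.

\section{Problem Formulation}\label{sec:problem}

\subsection{Ball Graphs and Identifying Code Sets}

We write $N^+(v)$ for the closed neighborhood of a node $v$.

\begin{definition}
Let $C$ be a set of nodes of a graph $G$, called \emph{codewords}. The \emph{signature} of a node $v$ is $I(v):=N^+(v)\cap C$. The set $C$ is an \emph{ICS} if the signatures are nonempty and pairwise distinct. A \emph{MICS} is an ICS of least cardinality, and $\gamma(G)$ denotes that cardinality.
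\end{definition}

Requiring nonempty signatures is the standard convention. It is also the one used in the coloring formulation and the pseudo-Boolean encoding of~\cite{LSB}.

\begin{definition}
A \emph{ball graph} is a simple triangulation of the sphere in which every node has degree five (a \emph{$P$-node}) or six (an \emph{$H$-node}).
\end{definition}

Ball graphs are the duals of fullerenes. By Euler's formula they have twelve $P$-nodes. Do\v{s}li\'c~\cite{Dos} proved that every fullerene graph is cyclically $5$-edge-connected, so a ball graph has no separating cycle of length three or four. This has two consequences.
\begin{description}
\item[(F1)] The neighbors of a node induce a cycle, its \emph{link}. For an edge $xy$, the \emph{diamond} $N^+(x)\cap N^+(y)$ has four nodes.
\item[(F2)] Let $x,y$ be nonadjacent neighbors of $v$. If $v$ is an $H$-node and $x,y$ are \emph{opposite} in its link, then $N^+(x)\cap N^+(y)=\{v\}$. Otherwise one node $u$ of the link lies \emph{between} $x$ and $y$, adjacent to both, and $N^+(x)\cap N^+(y)=\{u,v\}$.
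\end{description}
For (F2), any other common neighbor $v'$ gives a $4$-cycle $xvyv'$, which must have the chord $vv'$.

\subsection{Refinements and Goldberg Ball Graphs}

\begin{definition}
Let $K$ be a simple triangulation of the sphere with at least four nodes, and let $F$ be a set of its faces. The \emph{refinement} $K^F$ is obtained as follows. Subdivide every edge once. In each face outside $F$, join the three subdivision nodes pairwise. In each face of $F$, insert a node adjacent to all six boundary nodes.
\end{definition}

The graph $K^F$ has $4|V(K)|-6+|F|$ nodes. If $K$ is any ball graph, then $K^\varnothing$ is a ball graph too.

Let $\omega:=e^{i\pi/3}$, so that $\omega^2=\omega-1$. The triangular grid has node set $\Lambda:=\mathbb Z+\mathbb Z\omega$, with edges between points at distance one. For integers $a\ge1$ and $b\ge0$, put
\[
z:=a+b\omega,\qquad T:=|z|^2=a^2+ab+b^2 .
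\]

\begin{definition}
Identify each face of a regular icosahedron, preserving orientation, with the triangle $0,z,\omega z$, and copy the grid onto it. The copies fit together into the \emph{Goldberg ball graph} $G_{a,b}$.
\end{definition}

This is a ball graph with $10T+2$ nodes, and its $P$-nodes are the corners of the icosahedron. The SBG is $G_{1,1}$. The possible values of $T$ are $1,3,4,7,9,12,13,16,\dots$. The number $T$ is even exactly when $a$ and $b$ are both even, and then $G_{a,b}=(G_{a/2,b/2})^\varnothing$.

A walk in a ball graph whose interior nodes are $H$-nodes can be \emph{unfolded}: we draw a walk in the grid that makes the same turns. This gives a \emph{label} in $\Lambda$ to each node along the walk, and to the neighbors of each $H$-node along it. In $G_{a,b}$, unfold a walk that starts at a $P$-node with label $0$. The icosahedral faces that it visits unfold to triangles of the coarse grid $z\Lambda$. Hence:
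\begin{description}
\item[(F3)] If such a walk ends at a $P$-node with label $\zeta$, then $\zeta\in z\Lambda$. In particular, $T$ divides $|\zeta|^2$.
\end{description}

\subsection{Statement of the Results}

\begin{theorem}\label{thm:goldberg}
Let $G=G_{a,b}$ with $T\ge3$, and let $n=10T+2$.
\begin{enumerate}
\item[(a)] If $T$ is even, then $\gamma(G)=(n+6)/4$.
\item[(b)] If $T$ is odd, then
\[
\frac n4+\max\Bigl\{2,\frac{\sqrt T}{20}\Bigr\}\le\gamma(G)\le\frac n4+10\sqrt T+36 .
\]
\item[(c)] If $T$ is even and $T\ge12$, then $G$ has exactly one MICS, unless $T=16$, in which case it has exactly seven.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:general}
Let $G$ be a ball graph with $n$ nodes.
\begin{enumerate}
\item[(a)] We have $(n+2)/4\le\gamma(G)\le n/4+20\diam(G)+14$.
\item[(b)] We have $\gamma(G)=(n+2)/4$ if and only if $G$ is a refinement $K^F$ with $|F|=4$. Such ball graphs exist with $n=8m^2-10$ for every $m\ge2$.
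\item[(c)] If $G$ is any refinement $K^F$, then $\gamma(G)=|V(K)|$.
\end{enumerate}
\end{theorem}

\section{Upper Bounds of MICS of Ball Graphs}\label{sec:upper}

We give one construction for refinements and one for arbitrary ball graphs.

\begin{lemma}\label{lem:refine}
The set $V(K)$ is an ICS of $K^F$.
\end{lemma}

\begin{proof}
The signatures are the single nodes of $K$, the edges of $K$, and the node sets of the faces in $F$. Each occurs once.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $G$ be a ball graph with $n$ nodes, and let $S$ be a connected set of nodes containing all $P$-nodes. Let $t$ be the number of $H$-nodes of $S$ that do not have two opposite neighbors in $S$. Then
\[
\gamma(G)\le n/4+3|S|/4+t+24 .
\]
\end{lemma}

\begin{proof}
Make every face a unit equilateral triangle, and remove a spanning tree of $G[S]$ from the sphere. What remains is flat and simply connected. It therefore has a local isometry to the plane that takes faces to grid triangles. Color each node outside $S$ by the class of its image in $\Lambda/2\Lambda$. Adjacent nodes get different colors. Let $A$ be the smallest of the four color classes, so that $|A|\le(n-|S|)/4$.

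Around a point of the grid, each of the other three classes occupies two opposite neighbors. Thus every node outside $A\cup S$ has two opposite neighbors in $A\cup S$.

We enlarge $A\cup S$ to a set $C$. Every node of $S$ has a neighbor in $S$. For each of the $t$ exceptional $H$-nodes, add the neighbor opposite to such a neighbor. For each $P$-node $v$, write its link as $u_0u_1u_2u_3u_4$ with $u_0\in S$, and add $u_2$ and $u_3$. By (F1) and (F2), only $v$ has all of $u_0,u_2,u_3$ in its closed neighborhood.

All signatures are now nonempty. Every $P$-node, and by (F2) every $H$-node outside $A$, has a signature that no other node has. Two nodes of $A$ have different signatures because they are nonadjacent codewords. So $C$ is an ICS, and $|C|\le|A|+|S|+t+24$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:general}(a) and~\ref{thm:goldberg}(b)]
In a general ball graph, let $S$ consist of shortest paths from one $P$-node to the other eleven. Then $|S|\le11\diam(G)+1$ and $t\le|S|-12$. Lemma~\ref{lem:cut} gives $\gamma(G)\le n/4+7|S|/4+12$, which implies the first bound.

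In $G_{a,b}$, adjacent corners of the icosahedron are joined by a path of length $a+b$ with at most one bend, namely the path from $0$ through $a$ to $z$. Take such paths for the eleven edges of a spanning tree of the icosahedron. Then $|S|\le11(a+b)+1$ and $t\le11$. Since $a+b\le2\sqrt{T/3}$, we get
\[
\gamma(G_{a,b})\le n/4+\tfrac{33}{4}(a+b)+36\le n/4+10\sqrt T+36. \qedhere
\]
\end{proof}

\section{Combinatorial Lower Bounds of MICS of Ball Graphs}\label{sec:lower}

From now on, $C$ is an ICS of a ball graph $G$ with $n$ nodes. We put
\[
k:=|C|,\qquad \eps:=4k-n .
\]

\subsection{The Loss of a Codeword}

A node $x$ is \emph{heavy} if $|I(x)|\ge3$. It is a \emph{private node} of the codeword $c$ if $I(x)=\{c\}$. A codeword is \emph{isolated} if it has no neighbor in $C$, and \emph{inner} if it has at least two. A \emph{cluster} is a component of $G[C]$ with more than one node. An isolated codeword is its own private node, so each of its neighbors has a signature of size at least two.

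The share of a codeword $c$ is $\sum_{x\in N^+(c)}1/|I(x)|$, and the shares sum to $n$. Let $\loss(c)$ be $4$ minus the share of $c$. A codeword has at most one private node, so comparing each term with $1/2$ gives
\begin{equation}\label{eq:loss}
\begin{gathered}
\eps=\sum_{c\in C}\loss(c),\\
\loss(c)=\tfrac12[c\text{ is a $P$-node}]+\tfrac12[c\text{ has no private node}]
+\sum_{\substack{x\in N^+(c)\\ x\text{ heavy}}}\Bigl(\frac12-\frac1{|I(x)|}\Bigr).
\end{gathered}
\end{equation}
A bracket is $1$ if its condition holds and $0$ otherwise. Each term of the last sum is at least $1/6$, and at least $1/4$ if $|I(x)|\ge4$.

\begin{lemma}\label{lem:local}
The following statements hold.
\begin{enumerate}
\item[(i)] If $I(v)$ consists of two neighbors of $v$ that are neither adjacent nor opposite, then the node between them is heavy.
\item[(ii)] The diamond of an edge of $G[C]$ contains at least three heavy nodes. Every non-isolated codeword has loss at least $1/2$. Every cluster has at least three nodes, and hence an inner node.
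\item[(iii)] If every codeword has a private node and all signatures have size at most three, then $C$ is independent.
\item[(iv)] An inner codeword has loss at least $2/3$. Its loss is at least $3/4$ if it has two nonadjacent neighbors in $C$, and at least $1$ if it has no private node.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the signature of the node in question contains $I(v)$ and differs from it. In (ii), the four signatures in the diamond all contain the edge, and at most one equals it. The bound on the loss follows from~\eqref{eq:loss}. The nodes of a two-node cluster would have the same signature.

Let $c$ be inner, with neighbors $c',c''\in C$. There are three cases.
\begin{enumerate}
\item The nodes $c',c''$ are opposite. Then $N^+(c)\subseteq N^+(c')\cup N^+(c'')$, so $c$ has no private node.
\item They are adjacent. Then the signatures of $c,c',c''$ all contain $\{c,c',c''\}$, so two of them have size at least four.
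\item They are nonadjacent and a node $u$ lies between them. Then $I(c)$ and $I(u)$ contain $\{c,c',c''\}$, so one of them has size at least four.
\end{enumerate}
Each case contradicts the hypothesis of (iii), which proves (iii).

If $c$ is a $P$-node or has no private node, then~\eqref{eq:loss} and the three heavy nodes from (ii) give $\loss(c)\ge1$. Suppose that neither holds. In Case 2 the loss is at least $1/6+2/4=2/3$. In Case 3 the diamonds of $cc'$ and $cc''$ cover six nodes, of which at least four are heavy. So the loss is at least $3/6+1/4=3/4$. This proves (iv).
\end{proof}

\subsection{A Sharp Bound for All Ball Graphs}

\begin{lemma}\label{lem:planar}
We have $\eps\ge2$. If $\eps=2$, then $G=K^F$ with $V(K)=C$ and $|F|=4$.
\end{lemma}

\begin{proof}
Let $n_j$ be the number of signatures of size $j$. We have $n_1\le k$, and $k\ge4$ because $n\ge12$.

Define a graph $K$ on $C$ whose edges are the signatures of size two. If $I(x)=\{c,c'\}$, draw this edge along the edge $cc'$ of $G$ when $x\in C$, and along the path $cxc'$ otherwise. This makes $K$ a simple plane graph, so $n_2\le3k-6$. Therefore
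\[
3n\le\sum_x|I(x)|+2n_1+n_2\le7k+2k+(3k-6),
\]
that is, $\eps\ge2$.

Suppose that equality holds. Then all signatures have size at most three, $n_1=k$, and $K$ is a triangulation. By Lemma~\ref{lem:local}(iii), $C$ is independent. Hence $G$ contains $K$ with every edge subdivided once. The remaining $n-k-(3k-6)=4$ nodes are heavy. Each lies inside a face of $K$ and is adjacent to its three corners. Their signatures differ, so they lie in four different faces. Let $F$ be the set of these faces.

Inside a face of $K$, no edge of $G$ joins two corners, since $C$ is independent. No edge joins a corner to the opposite subdivision node, since that node has a signature of size two. As $G$ is a triangulation, the three subdivision nodes of a face outside $F$ must be pairwise adjacent. Those of a face in $F$ must be adjacent to its heavy node. Thus $G=K^F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a) and (b)]
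Lemmas~\ref{lem:planar} and~\ref{lem:refine} give the lower bound and its equality cases. It remains to give examples.

For $m\ge2$, divide each face of a tetrahedron into $m^2$ grid triangles and delete the four corners. This leaves a triangulation $K$ with $2m^2-2$ nodes. Let $F$ consist of the four new faces, which are pairwise edge-disjoint. In $K^F$, the twelve subdivision nodes on these faces have degree five. A node of $K$ regains one neighbor for each corner that it lost, so it has degree six, as do all remaining nodes. Hence $K^F$ is a ball graph with $8m^2-10$ nodes.
\end{proof}

\subsection{Ball Graphs with Separated Pentagons}

\begin{lemma}\label{lem:tokens}
If every closed neighborhood contains at most $\mu$ $P$-nodes, then $\eps\ge6/\mu$. If $\mu=1$ and $\eps=6$, then moreover:
\begin{enumerate}
\item[(i)] $C$ is independent;
\item[(ii)] every $P$-node $v\notin C$ has exactly two neighbors in $C$, and the node $u(v)$ between them is an $H$-node whose signature consists of three alternate nodes of its link;
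\item[(iii)] the nodes $u(v)$ are the only heavy nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{token} is a pair $(c,x)$ with $x$ heavy and $c\in I(x)$. Each token contributes at least $1/6$ to $\eps$ in~\eqref{eq:loss}. We let every $P$-node $v\notin C$ claim three tokens.

Suppose first that $I(v)$ contains a non-isolated codeword $c$. Choose an edge $cc'$ of $G[C]$ and three heavy nodes $x$ of its diamond. Then $v$ claims the three tokens $(c,x)$.

Suppose instead that all codewords in $I(v)$ are isolated. There are at least two of them, and they are independent in a $5$-cycle, so $I(v)=\{c,c'\}$. The node $u$ between them is heavy by Lemma~\ref{lem:local}(i). Since $c$ and $c'$ are isolated, $u\notin C$, and a third codeword in the link of $u$ is adjacent to neither of them. So $u$ is an $H$-node, and $I(u)$ consists of $c$, $c'$ and the node opposite $v$. Then $v$ claims the three tokens with second entry $u$.

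For a token $(c,x)$ claimed in the first way, $I(x)$ contains an edge, and for one claimed in the second way it does not. Thus the claimants of $(c,x)$ are all adjacent to $c$ or all adjacent to $x$, and there are at most $\mu$ of them. If $C$ contains $p$ $P$-nodes, then
\[
\eps\ge\frac p2+\frac16\cdot\frac{3(12-p)}{\mu}\ge\frac6\mu .
\]

If $\mu=1$ and $\eps=6$, then every codeword has a private node, every token is claimed, and every token contributes exactly $1/6$. Lemma~\ref{lem:local}(iii) gives (i). All claims are then made in the second way, which gives (ii) and (iii).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:general}(c) and~\ref{thm:goldberg}(a)]
Let $G=K^F$. By Lemma~\ref{lem:refine}, we need only exclude $k\le|V(K)|-1$. In that case $\eps\le2-|F|$, so $F=\varnothing$ by Lemma~\ref{lem:planar}. The $P$-nodes of $K^\varnothing$ belong to $V(K)$, and a closed neighborhood contains at most two nodes of $V(K)$. Lemma~\ref{lem:tokens} gives $\eps\ge3$, a contradiction.

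For even $T$, the graph $G_{a,b}$ has the form $K^\varnothing$, and $|V(K)|=(n+6)/4$.
\end{proof}

In $G_{a,b}$ with $T\ge7$ we can take $\mu=1$. Otherwise a shortest path between distinct $P$-nodes would unfold to a displacement $\zeta$ with $|\zeta|^2\in\{1,3,4\}$, contrary to (F3). If $T$ is odd, then $n$ and $\eps$ are multiples of four, so $\eps\ge6$ implies $\eps\ge8$. Thus
\begin{equation}\label{eq:plus2}
\gamma(G_{a,b})\ge n/4+2
\end{equation}
for odd $T\ge7$. We next prove~\eqref{eq:plus2} for $T=3$.

\subsection{The Soccer Ball Graph}

In the SBG, the link of every $H$-node alternates between $H$-nodes and $P$-nodes.

\begin{lemma}\label{lem:isolated}
In the SBG, every isolated codeword that is an $H$-node has loss at least $1/3$. The number $r$ of these codewords is at most twice the number of edges of $G[C]$.
\end{lemma}

\begin{proof}
Let $c$ be such a codeword, with link $h_1v_1h_2v_2h_3v_3$, where the $v_i$ are $P$-nodes and indices are taken modulo $3$. If $v_i$ is not heavy, then $I(v_i)$ consists of $c$ and a codeword not adjacent to $c$. By Lemma~\ref{lem:local}(i), $h_i$ or $h_{i+1}$ is then heavy. So each triple $\{h_i,v_i,h_{i+1}\}$ contains a heavy node. No node lies in all three triples, so $c$ has two heavy neighbors and $\loss(c)\ge1/3$.

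We claim that the signature of some neighbor of $c$ contains an edge. Suppose not. Then no $v_i$ is heavy, since any three nodes of a $5$-cycle contain an edge. So two of the $h_i$ are heavy, say $h_1$ and $h_2$. The signature of each consists of three alternate nodes of its link, one of which is $c$. Write the link of $v_1$ as $c\,h_1\,g\,g'\,h_2$. The nodes $c,v_1,g$ are consecutive in the link of $h_1$, so $g\in C$. Likewise $g'\in C$. Then $I(v_1)$ contains the edge $gg'$, a contradiction.

Thus $c$ is adjacent to a node $x\notin C$ that forms a triangle with an edge of $G[C]$. A given edge leaves two choices for $x$. Delete that edge's ends and their neighbors from the link of $x$. What remains is one node or two adjacent nodes, so it contains at most one isolated codeword. Each edge therefore accounts for at most two codewords $c$.
\end{proof}

\begin{lemma}\label{lem:sbg}
Every ICS of the SBG has at least ten nodes.
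\end{lemma}

\begin{proof}
A superset of an ICS is an ICS, so it suffices to exclude $k=9$, for which $\eps=4$.

Call $\sum_{c\in Q}(\loss(c)-1/2)$ the \emph{surplus} of a cluster $Q$. Its terms are nonnegative. We claim that the surplus is at least $1/4$, and at least $1/2$ if $|Q|\ge4$. We use Lemma~\ref{lem:local}(iv). If $Q$ contains a triangle, its three nodes contribute at least $1/6$ each. If $Q$ has no triangle, every inner node contributes at least $1/4$. This settles the claim unless $Q$ is a star with at least three leaves. In that case the center is an $H$-node and the leaves are alternate nodes of its link. So the center has no private node, and contributes at least $1/2$.

Let $s$ be the total surplus of the clusters. Codewords that are $P$-nodes have loss at least $1/2$, so Lemma~\ref{lem:isolated} gives
\[
\eps\ge\frac92-\frac r6+s .
\]
There are three cases.
\begin{enumerate}
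\item There is no cluster. Then $r=0$ and $\eps\ge9/2$.
\item There is exactly one cluster, and it has three nodes. It is a path, since the nodes of a triangle component would have equal signatures. So $r\le4$ and $s\ge1/4$, and $\eps\ge49/12$.
\item There are at least two clusters, or one with at least four nodes. Then $r\le9-4=5$ and $s\ge1/2$, and $\eps\ge25/6$.
\end{enumerate}
In each case $\eps>4$, a contradiction.
\end{proof}

The ten-node ICSes of~\cite{LSB} show that~\eqref{eq:plus2} is an equality for $T=3$.

\section{Parity Lower Bound of MICS of Goldberg Ball Graphs}\label{sec:parity}

We now show that an ICS with small $\eps$ looks like a coset of $2\Lambda$ around almost every node. For odd $T$, no coset can be continued around an equator.

Call a node $x$ \emph{regular} if it is an $H$-node and $I(x)$ is either $\{x\}$ or a pair of opposite neighbors of $x$. All other nodes are \emph{irregular}. The four possible regular signatures partition $N^+(x)$, and correspond to the four classes of labels modulo $2\Lambda$. The diamond of an edge at $x$ contains exactly one node from each of them.

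\begin{lemma}\label{lem:irregular}
At most $8\eps$ $H$-nodes are irregular.
\end{lemma}

\begin{proof}
Let each irregular $H$-node $x$ send $1/|I(x)|$ to every codeword in $I(x)$. We show that a codeword $c$ receives at most $8\loss(c)$. A non-isolated codeword has loss at least $1/2$ and receives at most its share, which is at most $7/2$.

Let $c$ be isolated, with $t$ heavy neighbors, so that $\loss(c)\ge t/6$. It receives nothing from itself, and at most $t/3$ from heavy nodes. Any other sender $x$ has $I(x)=\{c,c'\}$, where $c$ and $c'$ are neither adjacent nor opposite. By Lemma~\ref{lem:local}(i), $x$ is next to a heavy node in the link of $c$. There are at most $2t$ such senders. So $c$ receives at most $t/3+t\le8\loss(c)$.
\end{proof}

Consider a closed walk $x_0,\dots,x_m=x_0$ through $H$-nodes. Repeat it indefinitely and unfold it, with labels $\zeta_0,\zeta_1,\dots$. We say that it has \emph{period} $\tau$ if $\zeta_{i+m}=\zeta_i+\tau$ for all $i$.

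\begin{lemma}\label{lem:period}
A closed walk through $H$-nodes with period $\tau\notin2\Lambda$ contains an irregular node.
\end{lemma}

\begin{proof}
Suppose that every $x_i$ is regular. At step $i$, the codewords in $N^+(x_i)$ are exactly the nodes whose labels lie in one class $\phi_i\in\Lambda/2\Lambda$. The diamond of $x_ix_{i+1}$ has the same labels at steps $i$ and $i+1$, and it contains a codeword. Hence $\phi_{i+1}=\phi_i$. But the labels of $N^+(x_0)$ at step $m$ are those at step $0$ shifted by $\tau$. So $\phi_0=\phi_m=\phi_0+\tau$, and $\tau\in2\Lambda$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:goldberg}(b)]
Choose two antipodal corners of the icosahedron. The ten faces that contain neither form a \emph{belt}. Define the real linear function $\eta(x+y\omega):=ay-bx$, so that $\eta(z)=0$ and $\eta(\omega z)=T$. The belt is the strip $0\le\eta\le T$ modulo translation by $5z$. All nodes in its interior are $H$-nodes. Since $T$ is odd, $5z\notin2\Lambda$.

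Let $W$ be a set of $a+b$ consecutive integers in $\{1,\dots,T-1\}$. As $\eta(\omega-1)=a+b$, each line $x+y=i$ with $i\in\mathbb Z$ contains exactly one grid point $\zeta_i$ with $\eta(\zeta_i)\in W$. The steps $1$ and $\omega$ change $\eta$ by $-b$ and $a$, so one of them keeps it in $W$. Hence the points $\zeta_i$ form a path. This path is invariant under translation by $z$, so it gives a closed walk of period $5z$ in the interior of the belt.

Disjoint sets $W$ give disjoint walks. By Lemma~\ref{lem:period}, the interior of the belt contains at least
\[
q:=\Bigl\lfloor\frac{T-1}{a+b}\Bigr\rfloor\ge\frac{T}{a+b}-1\ge\frac{\sqrt{3T}}2-1
\]
irregular $H$-nodes. There are six belts, and each icosahedral face belongs to three. So a node is interior to at most three belts, and $G$ has at least $2q$ irregular $H$-nodes. Lemma~\ref{lem:irregular} gives
\[
k-\frac n4=\frac\eps4\ge\frac q{16}\ge\frac{\sqrt{3T}-2}{32}.
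\]
For $\sqrt T\ge40$ this is at least $\sqrt T/20$. By~\eqref{eq:plus2} and Lemma~\ref{lem:sbg}, we also have $k-n/4\ge2$ for every odd $T\ge3$, which covers $\sqrt T\le40$.
\end{proof}

\begin{example}
The diameter term in Theorem~\ref{thm:general}(a) cannot be replaced by $o(n)$. Stack $m\ge3$ cycles of length five, join consecutive cycles as in an antiprism, and close each end with one node. This ball graph has $n=5m+2$ nodes. Its $m-2$ middle cycles are disjoint closed walks of period $5$. Lemmas~\ref{lem:irregular} and~\ref{lem:period} give $\gamma\ge n/4+(n-12)/160$.
\end{example}

\section{Counting the Optimal Solutions}\label{sec:count}

\begin{lemma}\label{lem:rigid}
If two ICSes of a ball graph have the same irregular nodes, and the same signatures at these nodes, then they are equal.
\end{lemma}

\begin{proof}
Suppose that the signatures agree at $x$, and let $y$ be a regular neighbor of $x$. The two sets agree on the diamond of $xy$, and this determines the signature of $y$. The graph is connected and has irregular nodes, namely the $P$-nodes. So all signatures agree.
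\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:goldberg}(c)]
Let $T\ge12$ be even and let $C$ be a MICS. Then $\eps=6$ and we can take $\mu=1$, so conclusions (i)--(iii) of Lemma~\ref{lem:tokens} hold. In particular, $C$ is independent, and every non-codeword has at least two neighbors in $C$.

\medskip\noindent\emph{Step 1: the nodes $u(v)$ determine $C$.}
By Lemma~\ref{lem:local}(i), an irregular $H$-node is heavy or is a non-codeword adjacent to a heavy node. Let $v\notin C$ be a $P$-node. Unfold so that $v$ has label $0$ and $u=u(v)$ has label $1$. We name nodes by their labels. Then $I(u)=\{\omega,\bar\omega,2\}$, and the other neighbors of $u$ are $v$, $w:=1+\omega$ and $\bar w:=1+\bar\omega$.

The labels $\zeta$ of $w$ and its neighbors satisfy $0<|\zeta|^2\le7$, so these are $H$-nodes by (F3). Every heavy node is adjacent to a $P$-node, so $w$ is not heavy. Hence $I(w)=\{\omega,2\}$, and likewise $I(\bar w)=\{\bar\omega,2\}$.

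The irregular nodes are therefore the $P$-nodes together with the nodes $u,w,\bar w$ for each $P$-node $v\notin C$. Their signatures are known once the pairs $(v,u(v))$ are known. By Lemma~\ref{lem:rigid}, these pairs determine $C$. In particular, the only MICS that contains all $P$-nodes is the one from Lemma~\ref{lem:refine}.

\medskip\noindent\emph{Step 2: if some $P$-node $v$ is not in $C$, then $T=16$.}
Continue the walk $v,u,w$ to the $H$-node $y:=1+2\omega$. Since $I(w)=\{\omega,2\}$, none of $y$, $w$, $2+\omega$, $2\omega$ is a codeword. The other three neighbors of $y$ form the path
\[
2+2\omega,\qquad u':=1+3\omega,\qquad 3\omega .
\]
At least two of them lie in the independent set $C$, so $I(y)=\{2+2\omega,3\omega\}$. By Lemma~\ref{lem:local}(i), $u'$ is heavy. Thus $u'$ is an $H$-node, and $u'=u(v')$ for a $P$-node $v'\notin C$.

The neighbors of $u'$ outside $C$ are $y$, $2+3\omega$ and $4\omega$, so $v'$ is one of the last two. By (F3), $T$ divides $|2+3\omega|^2=19$ or $|4\omega|^2=16$. As $T\ge12$ is even, we get $T=16$ and $v'=4\omega$. With Step 1, this proves the theorem for $T\ne16$.

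\medskip\noindent\emph{Step 3: $G_{4,0}$ has at most seven MICSes.}
Here each edge $v\,u(v)$ lies along an edge $vp$ of the icosahedron. We say that $v$ \emph{points to} $p$, and call $p$ a \emph{target}. In the labels above, $p=4$. Since $u'-v'=1-\omega$ and $p-v'=4(1-\omega)$, the corner $v'$ also points to $p$. The same argument with $\bar w$ applies to the corner $4\bar\omega$. Repeating it, we find that all five icosahedral neighbors of a target point to that target. So the set of targets determines $C$, by Step 1.

Two distinct corners that are not antipodal have a common icosahedral neighbor, which cannot point to both. Hence any two targets are antipodal.

Suppose that $p$ is the only target. All irregular $H$-nodes then lie in the five icosahedral faces at $p$. Take an icosahedral edge that crosses the belt, from a neighbor $v$ of $p$ to a corner $v''$. It carries a straight path $v,x_1,x_2,x_3,v''$ of $G$ in which the $x_i$ are regular. The corner $v''$ is not adjacent to $p$, so it points to no target, and $v''\in C$. Regularity of $x_3$ gives $x_2\in C$, and regularity of $x_1$ gives $v\in C$. But $v$ points to $p$, a contradiction.

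So the set of targets is empty or is one of the six antipodal pairs.

\medskip\noindent\emph{Step 4: each antipodal pair occurs.}
Call the two corners poles. Label each of the ten faces at the poles so that the pole is $0$ and the other corners are $4$ and $4\omega$. In each such face, select
\[
0,\quad2,\quad2\omega,\quad3+\omega,\quad1+3\omega .
\]
Write the belt as $\{i+j\omega: i\in\mathbb Z/20\mathbb Z,\ 0\le j\le4\}$, with $P$-nodes where $4\mid i$ and $j\in\{0,4\}$. In the belt, select the nodes with $i$ odd and $j$ even. The two rules agree on the boundary cycles of the belt, where both select the neighbors of the $P$-nodes. The selected set is independent and has $2\cdot6+30=42=(162+6)/4$ nodes.

Each selected node is its own private node. Each unselected node in the interior of the belt has two opposite selected neighbors. So do the nodes $1$, $\omega$, $1+\omega$ and $2+2\omega$ of each polar face. All these nodes are identified, by (F2).

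The remaining nodes form ten groups, one for each icosahedral edge at a pole. When that edge runs from the pole $0$ to $4$, the group is $\{3,\,4,\,2+\omega,\,2+\bar\omega\}$. The node $3$ has signature $\{2,\,3+\omega,\,3+\bar\omega\}$. The signatures of the other three nodes are its three subsets of size two. By (F2), no signature outside the group contains any of these pairs.

The selected set is therefore a MICS. Its only $P$-nodes are the poles, so the six antipodal pairs give six further MICSes, and there are seven in all.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have extended the soccer ball model of satellite monitoring to arbitrarily many regions. For Goldberg polyhedra with even $T$, the optimal number of satellites is exactly $(n+6)/4$, and for even $T\ge12$ we found all optimal deployments. For odd $T\ge3$, the optimum exceeds $n/4$ by an amount of order $\sqrt n$, and by at least two. Over all fullerenes, the least possible excess is $1/2$, and we described the fullerenes that attain it.

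We have not determined the exact optimum for odd $T\ge7$, and the constants $1/20$ and $10$ in Theorem~\ref{thm:goldberg}(b) are not optimized. Our count of optimal solutions does not cover $T=4$ or odd $T$. In particular, the statement that the SBG has exactly $26$ MICSes still rests on the computation in~\cite{LSB}.

\end{document}
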